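# A nesting hierarchy for black-box quantum mean estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nested expectation can be estimated to accuracy $\epsilon$ at cost $\widetilde O(1/\epsilon)$ by running one quantum mean estimator coherently inside another. We ask whether this nesting can be avoided by algorithms whose only quantum ingredient is a black-box scalar mean estimator. For one nested expectation with a Lipschitz outer function and bounded second moments, the optimal cost without nesting is $\widetilde\Theta(\epsilon^{-3/2})$. A polynomial speedup therefore survives, but no classical multilevel decomposition can make it quadratic. We then consider a fixed number $h$ of expectations joined by bounded Lipschitz functions, and a mean estimator for bounded variables with additive Gaussian error. With $k\le h$ nested layers of this estimator, the optimal cost is $\widetilde\Theta(\epsilon^{-(2-k/h)})$. Both lower bounds allow arbitrary, adaptively chosen subroutines.

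## 1 Introduction

Most quantum speedups of Monte Carlo methods follow one recipe. One writes a classical randomized routine with the desired mean and passes it to a quantum mean estimator [1–3], which needs quadratically fewer executions than an empirical average. The user needs to know only the estimator's error guarantee and its cost.

For non-linear problems, the fastest known algorithms go further. The routine passed to the estimator itself calls a quantum estimator. This paper determines how much that extra step contributes.

### 1.1 Nested expectations and nested estimators

A **nested expectation** is a quantity of the form
$$\mathbb E\,[g(X,\gamma(X))],\qquad \gamma(x)=\mathbb E[\phi(x,Y)\mid X=x].\tag{1}$$
Examples include compound option prices and the value of partial information.

More generally, let $X_1,\dots,X_h$ be a process. For a history $x=(x_1,\dots,x_d)$, write $x'=(x,X_{d+1})$ for its random extension, and put
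$$\gamma(x)=\begin{cases}\mathbb E[\phi(x')\mid x],&d=h-1,\\ \mathbb E[g(x',\gamma(x'))\mid x],&d<h-1.\end{cases}\tag{2}$$
We call $\gamma(\varnothing)$ an **$h$-fold expectation**. Equation (1) is the case $h=2$.

For Lipschitz $g$, classical multilevel Monte Carlo (MLMC) estimates (1) at cost $\widetilde O(\epsilon^{-2})$ [4]. Tildes hide polylogarithmic factors. Blanchet, Hamoudi, Szegedy and Wang [5] observed that the quantum-accelerated MLMC of [6], applied to the usual decomposition, does no better. They reached $\widetilde O(\epsilon^{-1})$ with a *quantum-inside-quantum* algorithm. Sun, Wang and Blanchet [7] extended this to (2), using one quantum layer for each expectation. Raat et al. [8] use similar nesting for stochastic games.

The exponent 1 is optimal [9]. This does not show that nesting is needed, since a better classical decomposition might work equally well. The lower bound for quantum-accelerated MLMC in [5, Proposition 2.3] does not decide the matter, because it concerns a worst-case *given* sequence of levels.

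### 1.2 Our contribution

The *depth* of an algorithm is the number of layers of mean estimation that it nests. We prove matching upper and lower bounds at each depth. Section 2 specifies the models and Section 3 the assumptions.

| Problem | Depth and estimator | Cost |
|---|---|---|
| (1) | 0 | $\widetilde O(\epsilon^{-2})$ [4] |
| (1) | 1, usual decomposition | $\widetilde O(\epsilon^{-2})$ [5, 6] |
| (1) | **1, variance-sensitive error** | $\widetilde\Theta(\epsilon^{-3/2})$ **(Theorem 3.1)** |
| (1) | 2, variance-sensitive error | $\widetilde\Theta(\epsilon^{-1})$ [5] |
| (2), bounded | **$k\le h$, additive Gaussian error** | $\widetilde\Theta(\epsilon^{-(2-k/h)})$ **(Theorem 3.2)** |

The first result shows that the nesting in [5] is necessary for the black box used there. The second is a strict hierarchy: each layer lowers the exponent by exactly $1/h$.

This notion of depth differs from the one in low-depth amplitude estimation and hybrid query complexity [10, 11]. We place no limit on the length of a coherent computation, and an ordinary mean already has its full speedup at depth one. Our model is closer to statistical queries [12], with a price on precision and with queries that may themselves make queries.

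Section 3 states the theorems and explains the ideas. Section 4 gives applications and Section 5 discusses limitations. Complete proofs are in the appendices.

## 2 Quantum mean estimation as a black box

### 2.1 The model

Evaluating $\phi$ or $g$ costs one unit. So does drawing a fresh sample of the next coordinate after any chosen history. All other computation is free, and we ignore the rounding of real numbers. Costs are worst-case.

Let $B$ be a routine with real output and cost at most $C$, where $C\ge1$. Let $t$ be a positive integer. We consider two primitives, each of cost $tC$.

- **Variance-sensitive error.** $\mathsf{Mean}_\sigma(B,t)$ returns a number within $\mathrm{sd}(B)/t$ of $\mathbb EB$ with probability at least $0.8$. Up to constants, this is the guarantee of Kothari and O'Donnell [3] used in [5]. An *implementation* assigns to each instance and each pair $(B,t)$ an answer distribution meeting the guarantee. Answers are drawn independently. An algorithm must be correct for every implementation.
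- **Additive Gaussian error.** For $|B|\le1$, $\mathsf{Mean}(B,t)$ returns an independent sample of $\mathcal N(\mathbb EB,t^{-2})$.

**Definition 2.1.** A depth-$0$ algorithm is a classical randomized algorithm. A depth-$k$ algorithm may also apply the primitive to routines of depth at most $k-1$.

Routines may be chosen adaptively. They may contain any amount of hard-wired data, including histories that were examined earlier.

### 2.2 The Gaussian primitive

The Gaussian answer meets the usual additive guarantee of error $O(1/t)$ with constant probability. A lower bound against $\mathsf{Mean}$ therefore covers every algorithm that relies only on that guarantee.

Conversely, a quantum computer can implement $\mathsf{Mean}(B,t)$ with $\widetilde O(t)$ coherent executions of $B$, up to superpolynomially small error (Lemma A.2). Our upper bounds therefore give actual quantum algorithms.

## 3 Main results

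We use one of two assumptions. The numbers $K,S,V,h$ are known constants.

- **(M)** In (1), $g(x,\cdot)$ is $K$-Lipschitz and $\mathbb E[\phi(x,Y)^2\mid X=x]\le V$ for every $x$. Also $\mathrm{Var}[g(X,\gamma(X))]\le S$. These are the conditions of [5].
- **(B)** In (2), $|\phi|\le1$, $|g|\le1$, and every $g(x,\cdot)$ is $1$-Lipschitz.

An *$\epsilon$-estimate* has error at most $\epsilon$ with probability at least $0.8$.

**Theorem 3.1.** *Under (M), a depth-one algorithm using $\mathsf{Mean}_\sigma$ produces an $\epsilon$-estimate of (1) at cost $\widetilde O(\epsilon^{-3/2})$. Every such algorithm has cost $\widetilde\Omega(\epsilon^{-3/2})$, even for $Y\in\{1,3\}$, $\phi(x,y)=\max(y-1,0)$ and $g(x,z)=\max(z-1,0)$.*

**Theorem 3.2.** *Fix $h\ge1$ and $0\le k\le h$. Under (B), the optimal cost of an $\epsilon$-estimate of (2) among depth-$k$ algorithms using $\mathsf{Mean}$ is $\widetilde\Theta(\epsilon^{-(2-k/h)})$. The lower bound holds even when the process is uniform on a known tree, $g$ is known, and only evaluations of $\phi$ reveal information.*

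### 3.1 Roadmap

**Why does one layer help?** Consider an MLMC correction of size $\delta$. A quantum outer average with classical inner averages costs about $(\delta/\epsilon)\delta^{-2}$. A classical outer average with quantum inner averages costs about $(\delta/\epsilon)^2\delta^{-1}$. The smaller of these is at most $\epsilon^{-3/2}$, with equality at $\delta=\sqrt\epsilon$.

The obstacle is the level at which the two methods meet. Its correction contains both an expensive classical estimator and a quantum one, and averaging it classically costs $\epsilon^{-2}$. We avoid this by making the classical estimator essentially Gaussian. Its law is then determined by one number, which the quantum inner estimator can approximate cheaply.

**Why can one layer not do better?** Alice and Bob each hold $n^2$ signs, and the $i$th conditional mean is $1+(x_i+y_i)/(2n)$. Estimating (1) to accuracy of order $n^{-2}$ solves Gap-Hamming, which requires $\Omega(n^2)$ bits of communication. The mean of a short classical routine is essentially a term known to Alice, plus a term known to Bob, plus a much smaller interaction. This lets them simulate cost $T$ with $\widetilde O(1+T/n+T^2/n^4)$ bits.

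**What changes at greater depth?** We use a tree in which each level attenuates a hidden sign by a factor of about $n$. A call with parameter $t$ is normally as accurate as $t^2$ classical executions. We show that, for finding the root sign, it is worth only $\widetilde O(nt)$ executions. Thus $k$ layers save at most a factor $\widetilde O(n^k)$ from the classical cost $\widetilde\Omega(n^{2h})$.

### 3.2 Our algorithm

For Theorem 3.1, let $\delta=2^{-J}$ with $J=\lceil\frac12\log_2(1/\epsilon)\rceil$. Let $\xi$ be an independent standard Gaussian, and set
$$\bar\gamma(x)=\mathbb E[\phi\,\mathbf 1\{|\phi|\le1/\delta\}\mid X=x].$$
We split (1) as
$$\underbrace{\mathbb E\,g(X,\bar\gamma(X)+\delta\xi)}_{\text{coarse part}}+\underbrace{\mathbb E\,[g(X,\gamma(X))-g(X,\bar\gamma(X)+\delta\xi)]}_{\text{fine part}}.\tag{3}$$

> **Algorithm 1.**
> 1. Expand the coarse part over the scales $1,\frac12,\dots,\delta$ using classical inner estimators, the last of which is Gaussian. Estimate each correction with $\mathsf{Mean}_\sigma$.
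> 2. Expand the fine part over the scales $\delta,\frac\delta2,\dots,\Theta(\epsilon)$ using $\mathsf{Mean}_\sigma$ to estimate $\gamma$ and $\bar\gamma$. Average each correction classically.
> 3. Return the sum.

The algorithm for Theorem 3.2 makes the same choice recursively and keeps all intermediate estimators Gaussian.

**Proof sketch for the hierarchy.** Before each call $\mathsf{Mean}(B,t)$, we make the algorithm execute $B$ a further $nt$ times and show it the results. We charge only for queries that are actually executed. The proof then has three steps.

1. Long executions of $B$ are rare, or the algorithm could not have paid for the call. Their contribution to its answer can be simulated classically (Lemma C.1).
2. Once this is done, induction on the height shows that a subtree receiving few queries reveals almost nothing about its sign.
3. The remaining subtrees are too few to reveal the sign of their parent (Proposition C.2).

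## 4 Applications

**Call-on-call options.** The hard instance in Theorem 3.1 is a call on a call, with both strikes equal to one. For bounded asset prices, the optimal cost with $\mathsf{Mean}_\sigma$ is thus $\widetilde\Theta(\epsilon^{-3/2})$ at depth one. Depth two achieves $\widetilde O(\epsilon^{-1})$ [5].

**Value of partial information.** For two bounded payoffs, consider
$$\mathbb E\max_{a=1,2}\mathbb E[f_a\mid X]-\max_{a=1,2}\mathbb Ef_a.$$
Since $\max(u,v)=v+\max(u-v,0)$, Algorithm 1 gives cost $\widetilde O(\epsilon^{-3/2})$ at depth one. For the matching lower bound, take $f_1=Y-2$ and $f_2=0$ in Appendix B. The first term is the quantity estimated there. The second is determined by the sums that Alice and Bob already exchange.

## 5 Limitations and future directions

Our lower bounds concern black-box use of a scalar mean estimator. They do not cover other quantum primitives, or algorithms that exploit the internals of a particular estimator. In Theorem 3.1, routines call the samplers with fresh randomness and cannot select their seeds. Removing a layer of nesting also does not by itself shorten the coherent circuits.

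The lower bound in Theorem 3.2 is proved for additive error. We do not know whether the same formula holds for $\mathsf{Mean}_\sigma$ when $h\ge3$. That primitive can search for rare executions, which our simulation does not handle. The hard functions $g$ in Theorem 3.2 also depend on $\epsilon$. It would be interesting to obtain the hierarchy for optimal stopping.

## A Proofs for the algorithms

Throughout the appendices, $n$ is large and $\ell\ge\log^2n$ is a polylogarithmic integer. A quantity is *negligible* if it is at most $n^{O(1)}e^{-\Omega(\ell)}$. Distances between laws are in total variation. In this appendix, $n=\lceil1/\epsilon\rceil$ and $\ell=\lceil\log^2n\rceil$.

### A.1 Making an estimator Gaussian

We use rejection sampling with a Poisson product, a device from exact simulation [13].

**Lemma A.1.** *Let $Z$ have unknown mean $\mu$, with $|Z|\le R$ and $R/\tau\le n^{O(1)}$. One can sample $\mathcal N(\mu,\tau^2)$ up to negligible error from*

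1. *$\ell^2+1$ copies of $Z$, if $\Pr[|Z-\mu|>\tau/(4\sqrt\ell)]$ is negligible;*
2. *$O(\ell^4(1+s^2/\tau^2+R/\tau))$ copies of $Z$, if $\mathrm{Var}\,Z\le s^2$.*

*Proof.* Part 2 follows by applying part 1 to batch averages and using Bernstein's inequality.

For part 1, rescale so that $\tau=1$. Clipping $Z$ to $\mu\pm1/(4\sqrt\ell)$ changes its law and its mean negligibly. For the analysis, we may therefore assume that any two copies differ by at most $1/(2\sqrt\ell)$.

Draw $Z_0$ and make up to $\ell$ trials. In each trial, draw $\xi\sim\mathcal N(0,1)$ and $I\sim\mathrm{Poisson}(1)$. Reject if $|\xi|>\sqrt\ell$ or $I>\ell$. Otherwise draw fresh copies $Z_1,\dots,Z_I$ and return $Z_0+\xi$ with probability
$$\prod_{i=1}^I\Big(\tfrac12+\xi(Z_i-Z_0)\Big)\in[0,1].$$
Given $Z_0$ and $|\xi|\le\sqrt\ell$, the acceptance probability is $\exp(-\frac12+\xi(\mu-Z_0))\ge1/e$, up to negligible error. Multiplying by the Gaussian density shows that an accepted $\xi$ has law $\mathcal N(\mu-Z_0,1)$, up to negligible error. The probability that all trials fail is negligible. ∎

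The next lemma uses Gaussian phase estimation, as in [14]. For earlier nearly unbiased amplitude estimation, see [15].

**Lemma A.2.** *For $t\le n^{O(1)}$, $\mathsf{Mean}(B,t)$ can be implemented up to negligible error with $t\ell^{O(1)}$ uses of a unitary implementation of $B$ and its inverse.*

*Proof.* Write $(1+\mathbb EB)/2=\sin^2\theta$. The Grover iterate of [1] has eigenphases $\pm2\theta$. For $u\ge\ell$, run phase estimation with control amplitudes proportional to $e^{-m^2/u^2}$, $|m|\le u\ell$. Give the Fourier basis a uniformly random offset, so that the outcome is continuous.

By Poisson summation, the outcome is $y=\pm2\theta+\mathcal N(0,u^{-2})$ modulo $2\pi$, up to negligible error. For this ideal law, $-e^{1/(2u^2)}\cos y$ has mean $\mathbb EB$. It lies within $O(\sqrt\ell/u)$ of its mean except with negligible probability. Take $u$ to be a large constant times $\ell t$ and apply Lemma A.1(1). ∎

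### A.2 Upper bound in Theorem 3.1

**Coarse part.** We have $|\gamma-\bar\gamma|\le V\delta$ and $|\gamma|,|\bar\gamma|\le\sqrt V$. For $l<J$, let $Z_l(x)$ be the average of $4^l$ conditional samples of $\phi$.

To define $Z_J(x)$, apply Lemma A.1(2) to $\phi\mathbf 1\{|\phi|\le1/\delta\}$ with $\tau=\delta$, and clip the result to $[-\sqrt V-1,\sqrt V+1]$. Its law is negligibly close to $\mathcal N(\bar\gamma(x),\delta^2)$. Since $g$ is Lipschitz, $\mathbb Eg(X,Z_J)$ is negligibly close to the coarse part of (3).

Each $Z_l$ is classical, costs $\widetilde O(4^l)$, and has mean squared error $O(4^{-l})$ about $\gamma(x)$. Put
$$\Delta_0=g(X,Z_0),\qquad \Delta_l=g(X,Z_l)-g(X,Z_{l-1}).$$
Then $\mathrm{Var}\,\Delta_l=O(4^{-l})$.

**Fine part.** Let $L=\log_2(1/\epsilon)+O(1)$ be a large enough integer. For $J\le l\le L$, estimate $\gamma(x)$ and $\bar\gamma(x)$ by medians of $\ell$ calls to $\mathsf{Mean}_\sigma$ with $t=2^l$. Clip the results to $[-\sqrt V,\sqrt V]$ and call them $a_l(x)$ and $b_l(x)$. Both have mean squared error $O(4^{-l})$. Put
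$$H_l=g(X,a_l(X))-g(X,b_l(X)+\delta\xi).$$
Let $H$ be the integrand of the fine part. Then $\|H\|_2=O(\delta)$ and $\|H_l-H\|_2=O(2^{-l})$. Hence $H_J$ has variance $O(4^{-J})$. The difference $H_l-H_{l-1}$, formed with common $X$ and $\xi$, has variance $O(4^{-l})$. Also $|\mathbb EH_L-\mathbb EH|\le\epsilon/4$.

**Cost.** The two telescoping sums have $L+2$ terms in total. Estimate each to accuracy $\epsilon/(2L+4)$ with failure probability at most $1/(10L+20)$.

For a coarse term, a median of calls to $\mathsf{Mean}_\sigma$ costs $\widetilde O(4^l\cdot2^{-l}/\epsilon)$. For a fine term, a classical average costs $\widetilde O(2^l\cdot4^{-l}/\epsilon^2)$. The total is
$$\widetilde O(2^J/\epsilon+2^{-J}/\epsilon^2)=\widetilde O(\epsilon^{-3/2}).$$
Only classical routines are passed to $\mathsf{Mean}_\sigma$, so the depth is one. ∎

### A.3 Upper bound in Theorem 3.2

Define $\gamma^\delta$ by the recursion (2), replacing $g(x',z)$ with $\mathbb E\,g(x',z+\delta\xi)$. If $j$ expectations remain after the history $x$, then $|\gamma^\delta(x)-\gamma(x)|\le(j-1)\delta$.

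We prove the following claim by induction on $j$. *For $0\le r\le j$ and $\delta=2^{-L}$ with $0\le L\le O(\log n)$, a depth-$r$ algorithm samples $\mathcal N(\gamma^\delta(x),\delta^2)$ up to negligible error, at cost $\widetilde O(2^{L(2-r/j)})$.*

For $j=1$, use Lemma A.1 if $r=0$, and one call to $\mathsf{Mean}$ if $r=1$.

For $j\ge2$, draw $x'$ and use the induction hypothesis to sample $G_l\sim\mathcal N(\gamma^{2^{-l}}(x'),4^{-l})$. Up to negligible error, this law does not depend on the depth used. Put
$$\Delta_0=g(x',G_0),\qquad \Delta_l=g(x',G_l)-g(x',G_{l-1}).$$
Clipping $\Delta_l$ to $\pm\ell2^{-l}$ has negligible effect, and $\sum_{l\le L}\mathbb E\Delta_l=\gamma^\delta(x)$ up to negligible error. It suffices to sample $\mathcal N(\mathbb E\Delta_l,\delta^2/(L+1))$ independently for each $l$. There are two ways to do so.

- If $r\ge1$, generate $\Delta_l$ at depth $r-1$ and apply $\mathsf{Mean}$ after rescaling. Add independent Gaussian noise to reach the exact variance. The cost is
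$$\widetilde O\big(2^{L-l}\,2^{l(2-(r-1)/(j-1))}\big)=\widetilde O\big(2^{L+l(j-r)/(j-1)}\big).$$
- If $r\le j-1$, generate $\Delta_l$ at depth $r$ and apply Lemma A.1(2). The cost is
$$\widetilde O\big(4^{L-l}\,2^{l(2-r/(j-1))}\big)=\widetilde O\big(2^{2L-lr/(j-1)}\big).$$

Use the first when $r=j$ and the second when $r=0$. Otherwise use the first exactly when $l\le L(j-1)/j$. In every case the exponent is at most $L(2-r/j)$. Errors grow by polynomial factors at each of the finitely many induction steps, so they remain negligible. This proves the claim.

Finally, take $j=h$, $r=k$, and a dyadic $\delta$ between $\epsilon/(4h)$ and $\epsilon/(2h)$. ∎

## B Lower bound for depth one

We use the following theorem [16]. *Suppose Alice holds $x\in\{\pm1\}^m$ and Bob holds $y\in\{\pm1\}^m$. Distinguishing $\langle x,y\rangle\ge\sqrt m$ from $\langle x,y\rangle\le-\sqrt m$ with probability $2/3$ requires $\Omega(m)$ bits of public-coin communication.*

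**The instance.** Let $m=n^2$ and $\ell=\lceil\log^2n\rceil$, and let $X$ be uniform on $[m]$. Given $X=i$, choose an *owner*, Alice or Bob, uniformly. Draw a sign $\omega$ with mean $x_i/n$ or $y_i/n$ accordingly, and set $Y=2+\omega$. For the functions in Theorem 3.1, (1) equals
$$\frac{\#\{i:x_i=y_i=1\}}{nm}=\frac{m+\sum_ix_i+\sum_iy_i+\langle x,y\rangle}{4nm}.$$
The players exchange their sums using $O(\log n)$ bits. An estimate with error at most $1/(5n^2)$ then determines $\langle x,y\rangle$ to within $4n/5<\sqrt m$.

Suppose a depth-one algorithm achieves this accuracy at cost $T\le n^3$. We show how the players simulate it.

**Direct samples.** With probability $1/n$, decided publicly, the owner sends $x_i$ or $y_i$ as $\omega$. Otherwise $\omega$ is a public fair sign. This takes at most $T/n$ bits in expectation.

**Short routines.** Let $C_0=\lfloor n^2/(256\ell)\rfloor$. Consider a classical routine of cost $C\le C_0$. Its trace records its coins and samples, including the owners. Let $P$ be the law of the trace, and let $P_0$ be its law when all signs $\omega$ are fair. Both players know $P_0$.

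We have $dP/dP_0=\alpha\beta$. Here $\alpha$ is the product of $1+\omega x_i/n$ over Alice's samples, and $\beta$ is the corresponding product for Bob. Under either law, $\log\alpha$ is within $2C/n^2$ of a martingale with at most $C$ increments, each confined to an interval of length $2/n$.

Set $\kappa=4\sqrt{C\ell}/n\le1/4$. By Azuma's inequality, $|\alpha-1|$ and $|\beta-1|$ are at most $\kappa$ except with probability $4e^{-\ell}$, under either law. Let $u$ and $v$ be $\alpha-1$ and $\beta-1$ clipped to $[-\kappa,\kappa]$. Then
$$\widetilde P=(1+u)(1+v)P_0\quad\text{satisfies}\quad \tfrac12P_0\le\widetilde P\le2P_0,\qquad\|\widetilde P-P\|_1\le12e^{-\ell}.\tag{4}$$
Alice knows the function $u$, and Bob knows $v$.

**Calls with $C\le C_0$.** Let $f$ be the output of the routine, and let $\sigma^2=\mathrm{Var}_Pf$. We may assume $\sigma<\infty$. Put $\theta=1/(200t^2)$, and let $\bar f$ be $f$ clipped at its lower and upper $\theta$-quantiles under $P_0$.

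By (4), $P(f\ne\bar f)\le5\theta$. A $P$-median $M$ of $f$ therefore lies in the clipping interval. Since $\mathbb E_P(f-M)^2\le2\sigma^2$, Cauchy–Schwarz gives
$$|\mathbb E_Pf-\mathbb E_P\bar f|\le\sigma\sqrt{10\theta}\le\sigma/(4t).\tag{5}$$

Both extreme values of $\bar f$ have $P_0$-probability at least $\theta$. Hence $\sup|\bar f-a|^2\le\mathbb E_0(\bar f-a)^2/\theta$ for every real $a$. Taking $a=\mathbb E_P\bar f$ and using (4), we obtain
$$\sigma^2\ge\mathrm{Var}_P\bar f\ge\big(\tfrac12-12e^{-\ell}/\theta\big)\,\mathbb E_0(\bar f-a)^2\ge\sigma_0^2/4,$$
where $\sigma_0^2=\mathrm{Var}_0\bar f$.

Let $F=\bar f-\mathbb E_0\bar f$, so that $\sup|F|\le\sigma_0/\sqrt\theta$. Up to a negligible multiple of $\sigma_0$, (4) gives
$$\mathbb E_P\bar f=\mathbb E_0\bar f+\mathbb E_0[Fu]+\mathbb E_0[Fv]+\mathbb E_0[Fuv].$$
By (5) and $\sigma_0\le2\sigma$, estimating each of the last three terms to within $\sigma_0/(10t)$ gives total error at most $\sigma/t$.

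Each of these terms is at most $\kappa\sigma_0$ in absolute value. If $\kappa\le1/(10t)$, the players estimate them by zero and send nothing. Otherwise $tC\ge n/(40\sqrt\ell)$, and they send the first two terms using $O(\log n)$ bits.

The third term is the inner product in $L^2(P_0)$ of Alice's vector $Fu$ and Bob's vector $v$. Their norms are at most $\kappa\sigma_0$ and $\kappa$. The inner product of two vectors of norm at most one can be estimated to within $\rho$, with probability $0.9$, using $O(1+\rho^{-2})$ bits [17]. To do so, pad them to unit length in orthogonal directions and estimate their angle from the signs of public Gaussian projections. Here this takes $O(1+t^2\kappa^4)$ bits.

In both cases, the call uses at most
$$\ell^{O(1)}\big(tC/n+(tC)^2/n^4\big)\tag{6}$$
bits.

**Calls with $C>C_0$.** The players average $10t^2$ executions of the routine. By Chebyshev's inequality, the error is at most $\sigma/t$ with probability at least $0.9$.

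They generate each execution in blocks of cost at most $C_0$, in the spirit of [18]. A block is proposed publicly from $P_0$. Alice accepts it with probability $(1+u)/2$, and Bob independently with probability $(1+v)/2$. They repeat until both accept. By (4), this takes $O(1)$ expected bits and gives the correct law up to negligible error. The expected communication is $O(t^2C/C_0)=O((tC)^2/C_0^2)$, which is again bounded by (6).

**Conclusion.** For each $(x,y)$, these protocols answer every call within $\sigma/t$ with probability at least $0.8$, using fresh randomness. They therefore form an implementation of $\mathsf{Mean}_\sigma$, and the simulated algorithm succeeds with probability at least $0.8$.

The costs $tC$ sum to at most $T$, so the expected communication is $\ell^{O(1)}(1+T/n+T^2/n^4)$. Stopping at ten times this bound leaves success probability at least $0.7$. The Gap-Hamming bound forces $T\ge n^3/\ell^{O(1)}$. Taking $n=\lfloor(5\epsilon)^{-1/2}\rfloor$ completes the proof of Theorem 3.1. ∎

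## C Lower bound for every depth

Fix $h$ and $k$. In this appendix, set
$$\lambda=\lceil\log_2n\rceil,\qquad \ell_j=\lambda^{2(h-j+1)}\ \ (0\le j\le h),\qquad \ell=4\ell_0,\qquad N=n^3.$$

### C.1 The hard instances

We alternate parity with gap majority. The latter is a standard gadget in randomized composition theorems [19].

For $z\in\{\pm1\}$, define a law $\mu_j^z$ on the leaves of a tree of height $j$ with root sign $z$. If $j=0$, the only leaf equals $z$. If $j\ge1$:

1. Choose $b\in\{\pm1\}^\ell$ uniformly subject to $\prod_ab_a=z$.
2. Give the root $\ell$ groups of $N$ children. Each child $v$ in group $a$ receives an independent sign $z_v$ with mean $b_a/n$.
3. Draw the subtree of each child $v$ independently from $\mu_{j-1}^{z_v}$.

At an internal node, let $y=(n/N)\sum_vz_v$, where the sum is over its children. Hoeffding's inequality gives $|y-\sum_ab_a|\le1/3$ except with probability $2e^{-n/(18\ell)}$. In a tree of height $h$, this holds at all nodes simultaneously with probability $1-o(1)$.

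Let $\psi(y)$ be $2\cos(\pi y/2)$ clipped to $[-1,1]$. Since $4$ divides $\ell$, we have $\psi(y)=\prod_ab_a$ whenever $|y-\sum_ab_a|\le2/3$.

Let the process descend the tree uniformly, and let $\phi$ be the leaf sign. Put $A_j=(4\ell n)^{-j}$. At a node $x$ of height $j\ge1$, set
$$g(x,s)=A_j\,\psi(\ell ns/A_{j-1}).$$
This function is $(\pi/4)$-Lipschitz, so (B) holds.

On the event above, induction shows that a node of height $j$ and sign $z$ has $\gamma=A_{j-1}y/(\ell n)$ and $g(x,\gamma)=A_jz$. An estimate of $\gamma(\varnothing)$ with error at most $A_h$ determines the root's $y$ to within $1/4$. It therefore determines the root sign.

### C.2 Programs with tickets

We now define a model that is preserved when part of the input is fixed. A *program* of depth $r$ adaptively executes at most $n^{O(1)}$ instructions and outputs a number in $[-1,1]$. It may toss coins and use the following instructions, where $B$ is a program of depth less than $r$.

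- $\mathsf{Query}$ reads a chosen leaf.
- $\mathsf{Run}(B)$ executes $B$ to completion with fresh randomness. It returns the transcript and one *ticket* for $B$.
- $\mathsf{Mean}(B,t)$ uses up $nt$ tickets for $B$ obtained by the caller. It returns a sample of $\mathcal N(\mathbb EB,t^{-2})$.

The transcript contains all coins and answers, including those inside runs. The *cost* is the number of queries in the transcript. In particular, $\mathsf{Mean}$ itself is free.

The *subprograms* of a program are those named in its instructions, recursively. The polynomial bound on the number of instructions is uniform over them. A program is *$W$-bounded* if it and all its subprograms always have cost at most $W$. The statements below hold for all sufficiently large $n$, with a threshold that may depend on the polynomial bound.

To *cut* a program $B$ at $w$, stop it with output zero just before a $\mathsf{Query}$ that would raise its cost above $w$, or just after a $\mathsf{Run}$ that has done so. The cut program outputs $B\mathbf 1\{\mathrm{cost}(B)\le w\}$. Its cost is at most that of $B$. It is also at most $w$ plus the largest cost of a subprogram.

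We use a standard martingale estimate. Let $D_i\in[0,U]$ be a finite adapted sequence with conditional means $d_i$. Then each of the inequalities
$$\sum d_i\le2\sum D_i+2\ell U,\qquad\sum D_i\le2\sum d_i+\ell U\tag{7}$$
fails with probability at most $e^{-\ell}$. Indeed, by convexity, $\exp(\sum(d_i/2-D_i)/U)$ and $\exp(\sum(D_i-2d_i)/U)$ are supermartingales.

### C.3 Removing long subprograms

**Lemma C.1.** *For every $r$ there is a constant $c=c(r)$ with the following property. Let $P$ be a $W$-bounded program of depth $r$, where $1\le W\le n^2w$ and $1/n\le w\le n^{O(1)}$. There is a depth-$r$ program $P'$ such that, on every input:*

1. *the output laws of $P$ and $P'$ are negligibly close;*
2. *every subprogram of $P'$ is $rw$-bounded;*
3. *$P'$ is $\ell^cW$-bounded, and $\mathbb E\,\mathrm{cost}(P')\le\ell^c\,\mathbb E\,\mathrm{cost}(P)$ up to a negligible term.*

*Proof.* We use induction on $r$. For $r=0$, take $P'=P$. Otherwise let $c'=c(r-1)$. For each subprogram $B$, let $B'$ be the program given by the induction hypothesis. The construction below does not depend on the input. For its analysis, fix an input and write $e(B)=\mathbb E\,\mathrm{cost}(B)$.

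**What the tickets guarantee.** Let $\Gamma$ be the sum of $nt\,e(B)$ over all instructions $\mathsf{Mean}(B,t)$ in an execution of $P$, including those inside runs. By the ticket rule, $\Gamma$ is at most the sum of $e(B)$ over all executed instructions $\mathsf{Run}(B)$.

At each of the $r$ nesting levels, the runs are disjoint and their costs sum to at most $\mathrm{cost}(P)\le W$. A run of $B$ is never interrupted, so its conditional expected cost is $e(B)$. Taking expectations and applying (7) at each level gives
$$\mathbb E\Gamma\le r\,e(P),\qquad\Pr[\Gamma>2r(\ell+1)W]\le re^{-\ell}.\tag{8}$$

**Construction.** The program $P'$ simulates $P$, executing the instructions inside each run directly. It replaces every $\mathsf{Mean}(B,t)$ that it meets by the following procedure. Let $B_{\rm s}$ be $B'$ cut at $w$, and let $Z=B'\mathbf 1\{\mathrm{cost}(B')>w\}$. Then $\mathbb EB'=\mathbb EB_{\rm s}+\mathbb EZ$.

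- Execute $\mathsf{Run}(B_{\rm s})$ $2nt$ times, and then execute $\mathsf{Mean}(B_{\rm s},2t)$.
- Apply Lemma A.1(2) to $Z$, with $\tau^2=3/(4t^2)$ and variance bound $s^2=\ell^{c'+2}n/t$. Obtain the copies of $Z$ by executing $B'$ directly. This takes $O(\ell^{c'+6}nt)$ executions.
- Use the sum of the two results as the answer.

The subprograms of $P'$ are the programs $B_{\rm s}$ and the subprograms of the programs $B'$. Their costs are at most $w+(r-1)w$. This proves property 2.

**Accuracy.** Suppose that $nt\,e(B)\le2r(\ell+1)W$. Markov's inequality, the induction hypothesis and $W\le n^2w$ give
$$\mathrm{Var}\,Z\le\Pr[\mathrm{cost}(B')>w]\le e(B')/w\le\ell^{c'+2}n/t.$$
The variance bound is then valid. The answer is negligibly close in law to $\mathcal N(\mathbb EB',t^{-2})$, and hence to $\mathcal N(\mathbb EB,t^{-2})$.

By (8), the supposition holds for all calls of $P$ except with negligible probability. Coupling the polynomially many calls one at a time shows that the entire simulated transcript is negligibly close in law to that of $P$.

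**Cost.** The simulated queries cost at most $W$. Each additional execution costs at most $\ell^{c'}W$. The conditional expected costs of these executions sum to at most $\ell^{O(1)}\Gamma$ plus a negligible term, where $\Gamma$ is evaluated on the simulated transcript.

Since $\Gamma$ is polynomially bounded, (8) holds for the simulated transcript up to negligible errors. This gives the bound on the expected cost. Together with (7), it also bounds the cost by $\ell^{O(1)}W$ except with negligible probability. Cut $P'$ at that bound. This changes its output negligibly, and the overshoot is at most $\ell^{c'}W$. All exponents of $\ell$ depend only on $r$. ∎

### C.4 Induction on the height

Let $c=c(k)$. Define $W_0=1/2$ and
$$W_j=\frac{n^2\,W_{j-1}}{128(k+1)\ell^{c+1}},$$
so that $W_j\ge n^{2j}/\ell^{O(1)}$.

**Proposition C.2.** *For $0\le j\le h$, the transcript laws of any $W_j$-bounded depth-$k$ program under $\mu_j^{+}$ and $\mu_j^{-}$ are within $2^{-\ell_j}$.*

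*Proof.* If $j=0$, neither the program nor any subprogram makes a query, so the laws coincide.

Let $j\ge1$. Put $w=W_{j-1}/(k+1)$, $\eta=2^{-\ell_{j-1}}$ and $m=\ell_j$. Replace the program's output by an arbitrary $[-1,1]$-valued function of its transcript, and let $P'$ be given by Lemma C.1.

Steps 2 and 3 of the definition of $\mu_j^z$ make sense for every $b\in[-1,1]^\ell$. Let $F(b)$ be the expected output of $P'$ on the resulting input. Half the difference between its expected outputs under $\mu_j^+$ and $\mu_j^-$ is $\mathbb E_b[F(b)\prod_ab_a]$, with $b$ uniform on $\{\pm1\}^\ell$. Integrating in the first $m$ coordinates gives
$$\Big|\mathbb E_b\Big[F(b)\prod_ab_a\Big]\Big|\le\sup_{b\in[-1,1]^\ell}|\partial_1\cdots\partial_mF(b)|.\tag{9}$$

Fix $b$. For a child $v$ in group $a$, let $\sigma_v=z_v/(n+b_az_v)$. This is the derivative in $b_a$ of the log-probability of $z_v$. It has mean zero, and $|\sigma_v|\le2/n$. Let $U_a$ be the sum of $\sigma_v$ over group $a$. Then
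$$\partial_1\cdots\partial_mF(b)=\mathbb E\Big[P'\prod_{a\le m}U_a\Big].\tag{10}$$

**Opening a child.** Count only the queries to the subtree of $v$. Say that $v$ is *opened* at the moment when cutting at $w$, with this count, would stop $P'$. Let $\Pi_v$ be the transcript up to that moment, or the full transcript if $v$ is never opened. Each opened child receives more than $w$ queries, so the number of opened children is at most
$$Q=\ell^cW_j/w=n^2/(128\ell).$$

Fix all subtrees other than that of $v$, and hard-wire them into $P'$ and its subprograms. Stopping when $v$ is opened gives a depth-$k$ program on the subtree of $v$. It obeys the ticket rule. Its subprograms cost at most $kw$, and it costs at most $w+kw=W_{j-1}$. The induction hypothesis therefore applies. Averaging over the other subtrees yields the following property.

> $(*)$ The joint law of $z_v$ and $(\Pi_v,(z_u)_{u\ne v})$ is within $\eta$ of the product of their laws.

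**Unopened children.** Let $U_a^\circ$ be the sum of $\sigma_v$ over the opened children in group $a$. In (10), replace $U_a$ by $U_a^\circ$, one factor at a time. The change at factor $a$ is the sum, over $v$ in group $a$, of
$$\mathbb E\Big[\sigma_v\cdot\mathbf 1\{v\text{ is never opened}\}\,P'\prod_{a'<a}U^\circ_{a'}\prod_{a<a'\le m}U_{a'}\Big].$$
The multiplier of $\sigma_v$ is a function of $(\Pi_v,(z_u)_{u\ne v})$ and is bounded by $N^m$. By $(*)$, each such term is at most $2\eta N^m$ in absolute value. Hence
$$|\partial_1\cdots\partial_mF(b)|\le\mathbb E\prod_{a\le m}|U_a^\circ|+2mN^{m+1}\eta.\tag{11}$$

**Opened children.** List the opened children in order as $v_1,v_2,\dots$, breaking ties by index. The event $\{v_i=v\}$ is determined by $\Pi_v$. On this event, the earlier children and their signs are determined by $(\Pi_v,(z_u)_{u\ne v})$.

Summing $(*)$ over the $\ell N$ children shows that the conditional law of $z_{v_i}$, given $v_i$ and the earlier pairs $(v_{i'},z_{v_{i'}})$, is on average within $\ell N\eta$ of its prior law. By successive coupling, the sequence $(v_1,z_{v_1},v_2,z_{v_2},\dots)$ is within $Q\ell N\eta$ of a sequence of at most $Q$ pairs in which each sign is freshly drawn from its prior.

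For that sequence, $U_a^\circ$ is a sum of at most $Q$ martingale differences, each bounded by $2/n$. Azuma's inequality gives
$$\Pr[|U_a^\circ|>1/4]\le2e^{-n^2/(128Q)}+Q\ell N\eta=2e^{-\ell}+Q\ell N\eta.$$

**Combining the bounds.** By (9), (11) and Lemma C.1(1), the distance between the original transcript laws is at most
$$4^{-m}+n^{O(1)}N^m\big(\eta+e^{-\Omega(\ell)}\big).$$
We have $N^m\le2^{3\lambda m}$, $\eta=2^{-\lambda^2m}$ and $\ell\ge4\lambda^2m$. For large $n$, the bound is at most $2^{-m}$. ∎

### C.5 Lower bound in Theorem 3.2

Take the largest $n$ with $A_h\ge\epsilon$. Then $n=\widetilde\Theta(\epsilon^{-1/h})$. Consider a depth-$k$ algorithm that produces an $\epsilon$-estimate at cost $T$. We may assume $T\le n^{2h}$.

Convert it into a program as follows. Perform sampling and evaluations of $g$ internally, and treat evaluations of $\phi$ as queries. Recursively insert $nt$ instructions $\mathsf{Run}(B)$ before each $\mathsf{Mean}(B,t)$. Each layer multiplies the cost by at most $n$, so the program is $n^kT$-bounded and executes polynomially many instructions.

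By Section C.1, this program finds the root sign with probability at least $0.8-o(1)$ under both $\mu_h^+$ and $\mu_h^-$. Proposition C.2 then forces $n^kT>W_h$. Therefore
$$T\ge\frac{n^{2h-k}}{\ell^{O(1)}}=\widetilde\Omega\big(\epsilon^{-(2-k/h)}\big).\qquad∎$$
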